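# Out-of-distribution Generalization at the Parametric Rate with High-Dimensional Nuisances

Claude

*Autonomous unpublished manuscript*

## Abstract

A common defense against spurious correlations is to predict from a representation that is independent of a nuisance variable given the label. Nuisance-Randomized Distillation (NuRD) does this for high-dimensional nuisances such as image backgrounds. Its guarantees assume infinite data, and independence from such a nuisance is slow even to test. We show that the test performance of the best such representation can be learned faster than its independence can be verified.

We develop *hedged distillation*, which fits critics to differences between the losses of candidate models and then mixes the candidates. It matches the best independent candidate on every bounded shift of the nuisance-label relationship, and the critics' error enters only through its square. With well-specified kernel critics, the excess loss is $O(n^{-1/2})$ whatever the dimension of the nuisance. For a $d$-dimensional nuisance that acts with smoothness $s$, we prove that the minimax rate is $n^{-1/2}+n^{-4s/(6s+d)}$. In contrast, no method can make a competitive model's loss invariant at a rate faster than $n^{-2s/(4s+d)}$.

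## 1 Introduction

Covariates often carry traces of variables whose relationship with the label changes after training. Chest X-rays, for example, reveal the hospital where they were taken, and a pneumonia classifier can learn to rely on this [24]. Puli, Zhang, Oermann and Ranganath [18] model the problem with a family of distributions that differ only in the relationship between the label and a *nuisance*. Their algorithm, NuRD, seeks the most informative representation that, together with the label, is independent of the nuisance once the data are balanced. Such a representation has the same expected loss on the whole family.

The main attraction of NuRD is that the nuisance may be high-dimensional, like the border of an image. This is also where its statistical justification is missing. NuRD enforces independence through a learned *critic*, and any dependence that the critic misses can become test error. Critics of high-dimensional inputs converge slowly, so one expects robust prediction to be slow as well.

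We show that this expectation is correct for learning an invariant model, and incorrect for learning a model that *performs as well as* the best invariant one on every test distribution. Prediction needs only the latter.

In section 2, we formalize this goal and develop two ideas. The first is to fit critics to the difference between two models' losses, so that the critic's error shrinks as the models approach each other. The second is to mix models that the critics cannot separate. Mixing gains an amount quadratic in the distance between the models, and this gain absorbs most of the critic's error.

In section 3, we combine these ideas into hedged distillation. Critics of accuracy $\eta$ give excess loss of order $n^{-1/2}+\eta^2$, and the square cannot be improved. No identifiability condition, margin or second environment is needed. A variant competes with the larger set of *uncorrelating* representations from [18].

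In section 4, we determine the minimax rate for smooth nuisances. It is parametric exactly when $s\ge d/2$. We also prove that learning an invariant model is polynomially slower for every $s$ and $d$.

## 2 Stable Predictors and Contrast Critics

Let $y$ be a label with finitely many values, $z$ the nuisance and $x$ the covariates. The nuisance-varying family of [18] consists of the distributions

$$p_D(y,z,x)=p(y)\,p_D(z\mid y)\,p(x\mid y,z).$$

The learner sees $n$ independent examples $(x,y,z)$ from one member $p_{tr}$. It returns a predictor $q(y\mid x)$, which does not receive $z$. Write $\ell_q=-\log q(y\mid x)$ and $R_D(q)=\mathbb E_{p_D}\ell_q$. The performance measure of [18] is $-R_D(q)$ up to a constant that does not depend on $q$.

A sample says little about nuisance values that it almost never contains. We therefore evaluate on

$$\mathcal F_\Lambda=\Big\{p_D:\ \Lambda^{-1}\le \frac{p_D(z\mid y)}{p_{tr}(z\mid y)}\le\Lambda\Big\},\qquad \Lambda\ge2 .$$

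The ratio is otherwise arbitrary. Reversing a 90/10 association, as in the experiments of [18], corresponds to $\Lambda=9$.

The learner has a finite class $\mathcal H$ of candidate predictors. We assume $p(y)\ge\beta$ and $h(y\mid x)\ge\beta$ for all $h\in\mathcal H$, where $0<\beta\le1/4$. For a failure probability $\delta\le1/2$, put $t=\log(|\mathcal H|/\delta)$. Expectations and norms are under $p_{tr}$ unless marked. Constants $c,C>0$ depend only on $\beta$ and $\Lambda$, and in section 4 also on the parameters $s,d,B$ introduced there.

**The benchmark.** For a function $f(x,y)$, define its *nuisance effect*

$$\mu_f(y,z)=\mathbb E[f\mid y,z]-\mathbb E[f\mid y],$$

and abbreviate $\mu_h=\mu_{\ell_h}$. All members share $p(y)$ and $p(x\mid y,z)$, so

$$|\mathbb E_{p_D}f-\mathbb Ef|=|\mathbb E_{p_D}\mu_f|\le\Lambda\|\mu_f\|_1\qquad\text{for }p_D\in\mathcal F_\Lambda.\tag{1}$$

**Definition 1.** A predictor $h$ is **stable** if $\mu_h=0$. The **regret** of $q$ is

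$$\operatorname{Reg}(q)=\sup_{p_D\in\mathcal F_\Lambda}\ \max_{h\in\mathcal H\text{ stable}}\big[R_D(q)-R_D(h)\big].$$

Let $p_\perp=p(y)p_{tr}(z)p(x\mid y,z)$ be the nuisance-randomized distribution. NuRD searches over representations $r(x)$ such that $(y,r(x))$ is independent of $z$ under $p_\perp$. Every predictor based on such a *jointly independent* representation is stable. Small regret is thus a finite-sample form of NuRD's simultaneous optimality.

**Contrast critics.** A critic that estimates $\mu_h$ with error $\eta$ leaves an uncertainty of order $\eta$ in (1). Comparing two candidates, however, involves only the *contrast* $f=\ell_h-\ell_{h'}$. When the candidates are close, the contrast has little noise and is easier to regress on the nuisance.

**Definition 2.** Critics $\hat\mu_{hh'}(y,z)=-\hat\mu_{h'h}(y,z)$ are **$\eta$-accurate** if, for every contrast $f=\ell_h-\ell_{h'}$ of candidates,

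$$\|\hat\mu_{hh'}-\mu_f\|_1\le\eta\|f\|_2+\eta^2 .$$

**Hedging.** With such critics, the comparison between two candidates is uncertain by about $\eta\|f\|_2$. Their mixture beats their average loss by $c\|f\|_2^2$ on every member of $\mathcal F_\Lambda$. The net cost, $\eta\|f\|_2-c\|f\|_2^2$, is at most $\eta^2/(4c)$ at every distance.

To use this with many candidates, we borrow the form of Q-aggregation [4, 14]. Let $\Delta_{hh'}=\|\ell_h-\ell_{h'}\|_2^2$, let $\hat\Delta_{hh'}$ be its empirical version, and set $\kappa=\beta/(4\Lambda)$. Given scores $a_h$ on a nonempty set $S\subseteq\mathcal H$, the **hedge** is

$$\hat q=\sum_{h\in S}\rho_h h,\qquad \rho\in\arg\min_{\rho}\ \sum_h\rho_ha_h-\frac\kappa2\sum_{h,h'}\rho_h\rho_{h'}\hat\Delta_{hh'},\tag{2}$$

where $\rho$ ranges over distributions on $S$. This is a convex quadratic program.

**Lemma 1.** Suppose $|\hat\Delta_{hh'}-\Delta_{hh'}|\le\varepsilon_0$ for all pairs. Let $p_D\in\mathcal F_\Lambda$ and $h^*\in S$ satisfy

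$$R_D(h)-R_D(h^*)\le a_h-a_{h^*}+\kappa\Delta_{hh^*}+\varepsilon\qquad\text{for all }h\in S.$$

Then $R_D(\hat q)\le R_D(h^*)+\varepsilon+2\kappa\varepsilon_0$.

The proof is in appendix A.2. The hedge depends on neither $p_D$ nor $h^*$, so one mixture serves all test distributions.

## 3 Hedged Distillation

**Algorithm.** The method has three steps.

1. *Fit critics.* On separate data, estimate the nuisance effect of each contrast with any regression method.
2. *Score.* Match each example $(x,y,z)$ with the covariates $x'$ of an independent example with the same label (appendix A.1). For any $f$, put $\tilde f=f(x,y)-f(x',y)$, so that $\mathbb E[\tilde f\mid y,z]=\mu_f$. With $\hat{\mathbb E}$ the empirical mean, set
$$\operatorname{pen}(h)=\max_{h'}\big|\hat{\mathbb E}[\operatorname{sgn}(\hat\mu_{hh'})\,\tilde\ell_h]\big|,\qquad a_h=\hat{\mathbb E}\ell_h+\Lambda\operatorname{pen}(h).$$
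3. *Hedge.* Return (2) with $S=\mathcal H$.

The method does not need to know $\eta$, and it estimates no weights.

**Theorem 1.**

1. *(Second-order guarantee)* Suppose the critics are $\eta$-accurate and independent of the $n$ examples. With probability at least $1-\delta$, for all $p_D\in\mathcal F_\Lambda$ and all $h\in\mathcal H$,
$$R_D(\hat q)\le R_D(h)+2\Lambda\|\mu_h\|_1+C\Big(\sqrt{t/n}+\eta^2\Big).$$
In particular, $\operatorname{Reg}(\hat q)\le C(\sqrt{t/n}+\eta^2)$.
2. *(The square is optimal)* For every $n$, every $\eta\in(0,1]$ and every learner, there is a problem with two candidates in which the zero critic is $\eta$-accurate and the regret is at least $c\eta^2$ with probability at least $1/4$.

The two parts are proved in appendices A.2 and A.5. The first also covers candidates that are only approximately stable. It therefore extends to infinite classes: apply it to a sup-norm cover of the losses at radius $n^{-1/2}$.

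**Dimension-free rates.** By theorem 1, critics need only converge at rate $n^{-1/4}$. Kernel ridge regression achieves this on any nuisance space.

**Corollary 1.** Let $\phi(y,z)$ be a known feature map into a separable Hilbert space, with $\|\phi\|\le1$. Suppose every contrast $f$ has $\mu_f=\langle\gamma_f,\phi\rangle$ with $\|\gamma_f\|\le B\|f\|_2$. Then hedged distillation with ridge critics satisfies

$$\operatorname{Reg}(\hat q)\le C(1+B)^2\sqrt{t/n}$$

with probability at least $1-\delta$, without knowledge of $B$.

The proof is in appendix A.2. No condition is placed on the spectrum of the kernel or on the distribution of the nuisance.

**Uncorrelating representations.** A representation is *uncorrelating* if $y$ and $z$ are independent given $r(x)$ under $p_\perp$. Call $p_\perp(y\mid r(x))$ an uncorrelating predictor. Puli et al. prove that these predictors are never worse than the marginal $p(y)$, and that they can beat all jointly independent ones. They optimize over the smaller set because the conditional independence penalty has local optima.

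One scalar moment condition is enough to keep their guarantee. Put

$$\psi_h=\frac{p(y)}{h(y\mid x)}-1,\qquad \nu_h=\mathbb E[\psi_h\mid y,z].$$

Every uncorrelating predictor has $\nu_h=0$. We screen candidates by this condition and hedge the survivors on reweighted data.

**Theorem 2.** Suppose $p(y)$ is known and belongs to $\mathcal H$, and $p_\perp\in\mathcal F_\Lambda$. Suppose separate data give critics $\hat\nu_h(y,z)$ and a weight model $\hat\omega(y,z)\in[0,\Lambda]$ with

$$\|\hat\nu_h-\nu_h\|_1\le\eta\|\psi_h\|_2+\eta^2\quad(h\in\mathcal H),\qquad \Big\|\hat\omega-\frac{p(y)}{p_{tr}(y\mid z)}\Big\|_2\le\eta .$$

There is a learner such that, with probability at least $1-\delta$ and $\varepsilon=C(\sqrt{t/n}+\eta^2)$:

1. *(No worse than chance)* $R_D(\hat q)\le R_D(p(y))+\varepsilon$ for every $p_D\in\mathcal F_\Lambda$.
2. *(Information maximality)* $\mathbb E_{p_\perp}\ell_{\hat q}\le\mathbb E_{p_\perp}\ell_h+\varepsilon$ for every uncorrelating predictor $h\in\mathcal H$.

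The proof is in appendix A.3. Errors in the weight model and in the critic both enter at second order.

## 4 Exact Rates for Smooth Nuisances

Theorem 1 is optimal when nothing is known about the critics beyond their accuracy. With smoothness, one can do better.

**Definition 3.** A problem is **$(s,B)$-smooth**, for $s,B>0$, if $z\in[0,1]^d$, the densities $p_{tr}(z\mid y)$ lie in $[\beta,1/\beta]$, and every contrast $f$ satisfies

$$\|\mu_f(y,\cdot)\|_{H^s}\le B\|f\|_2\qquad\text{for all }y.\tag{3}$$

Here $H^s$ is the Sobolev space on the cube.

The nuisance-label relationship need not be smooth. For integer $s$, Cauchy–Schwarz shows that (3) holds for *all* functions $f$, with some $B$, whenever

$$\sum_{|j|\le s}\iint\frac{|\partial_z^jp(x\mid y,z)|^2}{p_{tr}(x\mid y)}\,dx\,dz<\infty\qquad\text{for all }y.$$

When $z$ is part of $x$, condition (3) is instead an assumption on the candidates. For example, it holds for a parametric class if $\theta\mapsto\mu_{h_\theta}$ is Lipschitz into $H^s$ and $\|\ell_{h_\theta}-\ell_{h_{\theta'}}\|_2$ is at least a fixed multiple of $|\theta-\theta'|$.

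**Theorem 3.** Let $\varepsilon_n(t)=\sqrt{t/n}+(t/n^2)^{2s/(6s+d)}$.

1. *(Upper bound)* There is a learner whose regret on every $(s,B)$-smooth problem is at most $C\varepsilon_n(t)$ with probability at least $1-\delta$.
2. *(Lower bound)* For every integer $1\le J\le n^{d/(4s+d)}$ and every learner, there is an $(s,B)$-smooth problem with $2^J$ candidates on which the regret is at least $c\varepsilon_n(J)$ with probability at least $1/4$.

The proofs are in appendices A.4 and A.5. Taking $\delta=0.1$, the bounds match in both the sample size and the class size, without logarithmic factors. When $s<d/2$, the rate is better than the square of the optimal regression rate. The optimal critics are undersmoothed: they need only correlate with the nuisance effect, not estimate it well.

The hedge need not itself be stable, and this freedom is necessary. Measure the instability of a predictor by

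$$\operatorname{Spread}(q)=\sup_{p_D,\,p_{D'}\in\mathcal F_\Lambda}|R_D(q)-R_{D'}(q)|.$$

**Theorem 4.** For every learner and every $n$, there is an $(s,B)$-smooth problem with two candidates, one of them stable, on which the following hold with probability at least $1/4$.

1. *(Invariance is slow)* Either $\operatorname{Reg}(\hat q)\ge1/64$ or $\operatorname{Spread}(\hat q)\ge c\,n^{-2s/(4s+d)}$.
2. *(Selection is slow)* If the learner returns a candidate, then $\operatorname{Reg}(\hat q)\ge c\,n^{-2s/(4s+d)}$.

Conversely, for fixed $t$, a learner that returns a candidate attains regret and spread $O(n^{-2s/(4s+d)})$ with probability at least $1-\delta$ on smooth problems that have a stable candidate.

The proof is in appendix A.6. The second part applies to NuRD run over the given candidates, with any critic and any penalty weight. In the lower bounds of theorems 3 and 4, condition (3) holds for all functions $f$, and the benchmark is $p_\perp(y\mid r(x))$ for a jointly independent $r$.

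## 5 Related Work

Table 1 compares our rate with the rates for neighboring tasks.

**Table 1.** Optimal rates for a fixed number of candidates.

| Task | Rate | At $s=d/2$ |
|---|---|---|
| Estimate a smooth nuisance effect [21] | $n^{-s/(2s+d)}$ | $n^{-1/4}$ |
| Test that it vanishes [9, 10] | $n^{-2s/(4s+d)}$ | $n^{-1/3}$ |
| Learn a competitive stable model (theorem 4) | $n^{-2s/(4s+d)}$ | $n^{-1/3}$ |
| Match the best stable model (theorem 3) | $n^{-1/2}+n^{-4s/(6s+d)}$ | $n^{-1/2}$ |

**Independence penalties.** The setting, the benchmark and the population guarantees come from [18]. Veitch et al. [23] and Makar et al. [15] derive related penalties for discrete nuisances. The latter define optimal risk-invariant predictors and give generalization bounds for linear models with a binary nuisance. Pogodin et al. [17] develop a kernel penalty for continuous variables. To our knowledge, no earlier work gives the minimax regret for a continuous nuisance or a guarantee that is quadratic in the critic's error.

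**Environments and robust optimization.** Finite-sample results for invariant learning typically use several environments and a condition that identifies the invariant model [8, 25]. Kostin et al. [13] aggregate candidate invariant models using labeled test data. We use one environment and no test data. Distributionally robust optimization [5, 19] targets the best worst-case loss, which is a different benchmark and can be lower than that of any stable predictor.

**Statistical tools.** Objective (2) is a form of Q-aggregation [4, 14], and the advantage of mixing over selection on a single distribution is classical [12]. Indexing test functions by pairs of candidates goes back to Yatracos [26]. Regressing a contrast on the conditioning variable resembles the estimation of optimal instruments [16]. Second-order dependence on auxiliary models is central to double machine learning and orthogonal statistical learning [3, 7], and the squared *weight* error in theorem 2 is a familiar consequence of strong convexity. Those methods differentiate the objective in the auxiliary function. The worst-case loss has a kink at $\mu_h=0$, exactly where our benchmark lies. Our lower bounds use the methods of Assouad [22] and Ingster [10].

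## 6 Discussion

We separate two goals that independence penalties pursue together: removing a model's dependence on the nuisance, and attaining the performance that removing it would give. For smooth continuous nuisances, the first is limited by the rate of nonparametric testing. The second is polynomially easier, and it is parametric once critics converge at rate $n^{-1/4}$. This gives finite-sample support to the use of high-dimensional nuisances proposed in [18].

**Limitations and open questions.** The algorithms compare all pairs of candidates. They are efficient for a pool of trained models but not for a cover of a large network class, and we have not evaluated them empirically. The proofs use both bounds on the density ratio and a positive floor on predicted probabilities. Against uncorrelating predictors, theorem 2 gives optimality under $p_\perp$ rather than on each member. The exact rate for classes with $\log_2|\mathcal H|>n^{d/(4s+d)}$ remains open.

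## Appendix A. Further details and proofs

### A.1 Matched examples and standard facts

Every mixture of candidates has loss in $[0,b]$, where $b=\log(1/\beta)$. The upper bounds are therefore trivial unless $n$ is at least a large constant times $t$, which we assume. Put $u=C_0t$. We take union bounds over $O(|\mathcal H|^2)$ events of probability $O(e^{-u})$, and choose $C_0$ so that the total is at most $\delta$. We may assume $u\le n$.

To form matched examples, take the first $n'=\lfloor\beta n/3\rfloor$ examples. Give each the next unused example with the same label from the remainder. With an infinite remainder, the resulting quadruples $(x,y,z,x')$ would be i.i.d., with $x'\sim p_{tr}(x\mid y)$ independent of $(x,z)$ given $y$.

In the actual remainder, each label has expected count at least $2n'$. By Chernoff's bound, the two constructions agree except with probability $\beta^{-1}e^{-n'/4}$, which is absorbed in $\delta$. If matching fails, return any candidate. From now on we write $n$ for $n'$, which changes only constants. Note that

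$$\|\tilde f\|_2^2=2\,\mathbb E\operatorname{Var}(f\mid y)\le2\|f\|_2^2 .$$

Besides the inequalities of Hoeffding and Pinsker, we use four published facts.

- **(F1)** [20, lemma 2] Let $\xi$ take values in a separable Hilbert space, with $\|\xi\|\le L$ and $\mathbb E\|\xi\|^2\le\sigma^2$. For $n$ independent copies, $\|\hat{\mathbb E}\xi-\mathbb E\xi\|\le2Lu/n+\sigma\sqrt{2u/n}$ with probability at least $1-2e^{-u}$.
- **(F2)** [1, theorem 6.10] A convex 1-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by more than $\sqrt{8u}$ with probability at most $e^{-u}$.
- **(F3)** [11] Multinomial counts satisfy $\mathbb E\prod_ig_i(N_i)\le\prod_i\mathbb Eg_i(N_i)$ for nonnegative functions $g_i$ that are all nondecreasing or all nonincreasing.
- **(F4)** [2, 6] Divide $[0,1]^d$ into $m^d$ equal cubes. Every $g\in H^s$ is within $Cm^{-s}\|g\|_{H^s}$, in Lebesgue $L^2$, of a function that is a polynomial of degree less than $s$ on each cube.

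### A.2 The second-order guarantee

**Proof of lemma 1.** Fix $(x,y)$ and let $L=\ell_h(x,y)$ with $h\sim\rho$. Put $G(v)=\log\mathbb E_\rho e^{-vL}$. For $v\in[0,1]$, $G''(v)$ is the variance of $L$ under a distribution whose density with respect to $\rho$ is at least $\beta$. Hence $G''(v)\ge\beta\operatorname{Var}_\rho L$, and Taylor's formula gives

$$\ell_{\hat q}=-G(1)\le\mathbb E_\rho L-\tfrac\beta2\operatorname{Var}_\rho L .$$

Let $V=\frac12\sum\rho_h\rho_{h'}\Delta_{hh'}$, which is the mean of $\operatorname{Var}_\rho L$ under $p_{tr}$. Since $p_D\ge p_{tr}/\Lambda$,

$$R_D(\hat q)\le\sum_h\rho_hR_D(h)-2\kappa V.\tag{4}$$

At $\rho$, the derivative of the objective in (2) toward the point mass at $h^*$ is nonnegative. That is,

$$\sum_h\rho_h\big(a_h-a_{h^*}+\kappa\hat\Delta_{hh^*}\big)\le\kappa\sum_{h,h'}\rho_h\rho_{h'}\hat\Delta_{hh'} .$$

Replacing $\hat\Delta$ by $\Delta$ on both sides costs at most $2\kappa\varepsilon_0$. Averaging the hypothesis over $\rho$ then gives

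$$\sum_h\rho_hR_D(h)-R_D(h^*)\le2\kappa V+2\kappa\varepsilon_0+\varepsilon .$$

Combine this with (4). ∎

**Proof of theorem 1, part 1.** Condition on the critics. By Hoeffding's inequality, all empirical means used by the algorithm are within $\varepsilon_0=C\sqrt{t/n}$ of their expectations. In particular, $\operatorname{pen}(h)\le\|\mu_h\|_1+\varepsilon_0$.

Fix any $h,h^*\in\mathcal H$ and put $f=\ell_h-\ell_{h^*}$. Real numbers satisfy $|\mu|\le\mu\operatorname{sgn}\hat\mu+2|\hat\mu-\mu|$. Therefore

$$\begin{aligned}\|\mu_f\|_1&\le\mathbb E\big[\operatorname{sgn}(\hat\mu_{hh^*})(\tilde\ell_h-\tilde\ell_{h^*})\big]+2\eta\|f\|_2+2\eta^2\\&\le\operatorname{pen}(h)+\operatorname{pen}(h^*)+2\varepsilon_0+2\eta\|f\|_2+2\eta^2 .\end{aligned}$$

Also $2\Lambda\eta\|f\|_2\le\kappa\|f\|_2^2+\Lambda^2\eta^2/\kappa$. By (1), for every $p_D\in\mathcal F_\Lambda$,

$$R_D(h)-R_D(h^*)\le a_h-a_{h^*}+\kappa\Delta_{hh^*}+2\Lambda\operatorname{pen}(h^*)+C(\varepsilon_0+\eta^2).$$

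Apply lemma 1 and the bound on $\operatorname{pen}(h^*)$. ∎

**Proof of corollary 1.** Use half the data for the critics. Let $\Sigma=\mathbb E[\phi\otimes\phi]$, let $\hat\Sigma$ be its empirical version, and put $\lambda=4\sqrt{u/n}$. For each contrast set

$$\hat\gamma_f=(\hat\Sigma+\lambda I)^{-1}\hat{\mathbb E}[\tilde f\phi].$$

Fact (F1) in the Hilbert–Schmidt norm gives $\Sigma\preceq\hat\Sigma+\lambda I$. The vector $\xi=(\tilde f-\mu_f)\phi$ has mean zero, norm at most $4b$ and second moment at most $2\|f\|_2^2$. So (F1) also gives $\|\hat{\mathbb E}\xi\|\le\lambda\|f\|_2+b\lambda^2$.

We have $\hat\gamma_f-\gamma_f=(\hat\Sigma+\lambda I)^{-1}(\hat{\mathbb E}\xi-\lambda\gamma_f)$. It follows that

$$\|\langle\hat\gamma_f,\phi\rangle-\mu_f\|_2\le\lambda^{-1/2}\|\hat{\mathbb E}\xi-\lambda\gamma_f\|\le(1+B)\sqrt\lambda\,\|f\|_2+b\lambda^{3/2}.$$

The critics are thus $\eta$-accurate with $\eta^2=C(1+B)^2\lambda$. Apply theorem 1 to the other half of the data. ∎

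### A.3 Uncorrelating representations

**Proof of theorem 2.** Let $h=p_\perp(y\mid r(x))$ be an uncorrelating candidate. Under $p_\perp$, the label has law $p(y)$ given $z$ and law $h$ given $(r,z)$. Bayes' rule gives

$$p(dr\mid y,z)=\frac{h(y\mid r)}{p(y)}\,p_\perp(dr\mid z).$$

Integrating $p(y)/h$ against this measure yields $\nu_h=0$.

Choose $\varepsilon_0=C\sqrt{t/n}$ so that, by Hoeffding's inequality, all empirical means below and all $\hat\Delta_{hh'}$ are within $\varepsilon_0$ of their expectations. Define

$$S=\big\{h:|\hat{\mathbb E}[\operatorname{sgn}(\hat\nu_h)\psi_h]|\le\varepsilon_0\big\},\qquad a_h=\hat{\mathbb E}[\hat\omega\,\ell_h],$$

and return the hedge (2). The set $S$ contains $p(y)$ and every uncorrelating candidate. As in appendix A.2, each $h\in S$ has

$$\|\nu_h\|_1\le2\varepsilon_0+2\eta\|\psi_h\|_2+2\eta^2 .$$

Since $0<1+\psi_h\le1/\beta$, Taylor's formula gives $\log(1+\psi_h)\le\psi_h-\beta^2\psi_h^2/2$. Hence

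$$R_D(h)-R_D(p(y))=\mathbb E_{p_D}\log(1+\psi_h)\le\Lambda\|\nu_h\|_1-\frac{\beta^2}{2\Lambda}\|\psi_h\|_2^2\le C(\varepsilon_0+\eta^2).$$

Jensen's inequality extends this bound to $\hat q$, proving part 1.

For $h,h^*\in S$ and $f=\ell_h-\ell_{h^*}$, Cauchy–Schwarz gives

$$\mathbb E_{p_\perp}f\le a_h-a_{h^*}+2\varepsilon_0+\eta\|f\|_2\le a_h-a_{h^*}+\kappa\Delta_{hh^*}+2\varepsilon_0+\frac{\eta^2}{4\kappa}.$$

Lemma 1 with $p_D=p_\perp$ proves part 2. ∎

### A.4 The upper bound for smooth nuisances

We first construct a screening test whose sensitivity improves as two candidates approach each other. It works even when most cells of a partition are empty.

Suppose each of $n$ i.i.d. observations lies in one of $k$ cells, each of probability between $c/k$ and $C/k$. Let $g_h$, for $h\in\mathcal H$, be functions of an observation with $|g_h|\le1/2$. If cell $i$ has $N_i$ observations, put $n_i=\lfloor N_i/2\rfloor$. Call its first $n_i$ observations the first half, and the next $n_i$ the second half.

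For a pair $h,h'$, let $F=g_h-g_{h'}$. Let $\theta_i$ be the mean of $F$ on the first half of cell $i$, with $\theta_i=0$ if $n_i=0$. Put

$$U=\sum_in_i\theta_i^2,\qquad T(g)=\sum_i\theta_i\sum_{\text{second half of }i}g .$$

**Retain** $h$ if $|T(g_h)|\le\sqrt{uU}$ for every $h'$.

**Lemma 2.** Put $\zeta=\sqrt{uk}/n$. Except with probability $C|\mathcal H|^2e^{-u}$, every $h$ with $\mathbb E[g_h\mid\text{cell}]=0$ is retained, and every retained pair satisfies

$$\big\|\mathbb E[F\mid\text{cell}]\big\|_2^2\le C\big(u/n+\zeta^2+\zeta\|F\|_2\big).$$

**Proof.** Conditional on the cell memberships and the first halves, $T(g_h)$ is a sum of independent terms whose squared ranges total at most $U$. Hoeffding's inequality proves the first claim.

Fix a pair. Let $\mu_i=\mathbb E[F\mid i]$ and $\sigma_i^2=\mathbb E[F^2\mid i]$, and define

$$W=\sum_in_i\mu_i^2,\qquad Q=\sum_{i:\,n_i\ge1}\sigma_i^2,\qquad Z=\sum_in_i\theta_i\mu_i .$$

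Conditional on the cell memberships, each of the following fails with probability at most $e^{-u}$:

$$T(F)\ge Z-\sqrt{2uU},\qquad Z\ge W-\sqrt{2uW},\qquad\sqrt U\le\sqrt{W+Q}+\sqrt{8u}.$$

The first is Hoeffding's inequality on the second halves, and the second is Hoeffding's inequality on the first halves. For the third, $\sqrt U$ is the norm of an orthogonal projection of the vector of first-half values of $F$. It is therefore convex and 1-Lipschitz. Its conditional second moment is at most $W+Q$, so (F2) applies.

Swapping $h$ and $h'$ only changes the sign of $\theta$. If both are retained, then $|T(F)|\le2\sqrt{uU}$. Combining the inequalities,

$$W\le\sqrt{2uW}+4\sqrt u\big(\sqrt W+\sqrt Q+\sqrt{8u}\big),\qquad\text{so}\qquad W\le C\big(u+\sqrt{uQ}\big).\tag{5}$$

It remains to control the counts. A binomial variable $N$ with at least two trials and mean $\lambda$ satisfies

$$\mathbb Ee^{-\lfloor N/2\rfloor}\le e^{-c\min(\lambda,\lambda^2)},\qquad\Pr(N\ge2)\le\min(1,\lambda^2).$$

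The second bound is a union bound over pairs of trials. For $\lambda\ge4$, the first follows from

$$\mathbb Ee^{-(N-1)/2}\le\exp\big(\tfrac12-(1-e^{-1/2})\lambda\big)\le e^{-\lambda/4}.$$

For $\lambda\le4$, split the trials into two groups, each with at least a third of them. This gives $\Pr(N\ge2)\ge(1-e^{-\lambda/3})^2\ge c\lambda^2$, which suffices.

Put $\tau=\min(1,n/k)$ and $A=\|\mathbb E[F\mid\text{cell}]\|_2$. Since $\mu_i^2\le1$, Jensen's inequality gives $\mathbb Ee^{-\mu_i^2n_i}\le(\mathbb Ee^{-n_i})^{\mu_i^2}$. Also $e^{\sigma_i^2}-1\le2\sigma_i^2$. By (F3),

$$\mathbb Ee^{-W}\le e^{-cn\tau A^2},\qquad\mathbb Ee^{Q}\le e^{C\tau^2k\|F\|_2^2}.$$

Markov's inequality gives $W\ge cn\tau A^2-u$ and $Q\le C\tau^2k\|F\|_2^2+u$, except with probability $2e^{-u}$. Substituting in (5),

$$n\tau A^2\le C\big(u+\tau\sqrt{uk}\,\|F\|_2\big).$$

Divide by $n\tau$, note that $u/(n\tau)=\max(u/n,\zeta^2)$, and take a union bound over pairs. ∎

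**Proof of theorem 3, part 1.** Divide $[0,1]^d$ into $m^d$ equal cubes. A cell consists of a label and a cube, so there are $k\asymp m^d$ cells, each of probability $\asymp1/k$.

Let $P_j(z)\in[0,1]$ be the monomials of degree less than $s$, in coordinates that map the cube containing $z$ onto $[0,1]^d$. For each $j$, run the test on matched examples with $g_h=P_j\tilde\ell_h/(2b)$. Let $S$ be the set of candidates retained for every $j$. By lemma 2, $S$ contains all stable candidates. If $S$ is empty, return any candidate.

Take $h,h^*\in S$ and $f=\ell_h-\ell_{h^*}$. Let $\bar\mu$ be the $L^2(p_{tr})$ projection of $\mu_f$ onto the functions that are polynomials of degree less than $s$ on each cell. By (F4), (3) and the upper bound on the density,

$$\|\mu_f-\bar\mu\|_2\le Cm^{-s}\|f\|_2 .$$

By the density bounds, the conditional Gram matrix of the $P_j$ on every cell is at least $cI$. Therefore

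$$\|\bar\mu\|_2^2\le C\sum_j\big\|\mathbb E[P_j\tilde f\mid\text{cell}]\big\|_2^2 .$$

Lemma 2 now gives

$$\|\mu_f\|_2\le C\Big(\sqrt{t/n}+\zeta+\sqrt{\zeta\|f\|_2}+m^{-s}\|f\|_2\Big).\tag{6}$$

Apply Young's inequality to the last two terms, with exponents $(4,4/3)$ and $(2,2)$ respectively:

$$\Lambda\|\mu_f\|_2\le\kappa\|f\|_2^2+C\big(\sqrt{t/n}+\zeta+\zeta^{2/3}+m^{-2s}\big).$$

Choose $m=\lceil(n^2/t)^{1/(6s+d)}\rceil$. Then $\zeta^{2/3}\asymp m^{-2s}\le1$, so the remainder is at most $C\varepsilon_n(t)$.

Hedge over $S$ with scores $a_h=\hat{\mathbb E}\ell_h$. By (1) and Hoeffding's inequality over all of $\mathcal H$, lemma 1 applies with $\varepsilon=C\varepsilon_n(t)$ and $\varepsilon_0=C\sqrt{t/n}$, for every $p_D\in\mathcal F_\Lambda$ and every stable $h^*$. ∎

### A.5 The lower bound on regret

**Bumps.** Divide $[0,1]^d$ into $m^d\ge2J$ equal cubes. Choose $J$ disjoint *blocks*, each made of $K=\lfloor m^d/(2J)\rfloor$ disjoint pairs of cubes. In each pair, let $e(z)$ equal $+1$ on one cube and $-1$ on the other. We call this choice the pair's *orientation*.

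Fix a nonzero $\varphi_0\in C_c^\infty((0,1)^d)$ with values in $[0,1]$. Let $\varphi$ be a rescaled copy of $\varphi_0$ on each chosen cube. On all other cubes set $\varphi=e=0$. If $g$ is constant on each cube, then for $s\ge0$,

$$\|g\varphi\|_{H^s}\le Cm^s\|g\|_{L^2}.\tag{7}$$

For integer $s$ this follows from the disjoint supports, and for other $s$ by interpolation.

In both constructions below, $y$ is uniform on $\{\pm1\}$. In training, $z$ is uniform and independent of $y$.

**Lemma 3.** Let $m^d\ge2J$ and $0<\alpha\le1/8$. There are $2^J$ candidates and a finite set of training distributions with two properties.

1. For every $f$ and every $s\ge0$, $\ \|\mu_f(y,\cdot)\|_{H^s}\le C\sqrt\alpha\,m^s\|f\|_2$.
2. If $\frac{n\alpha^2}{J}\min\big(1,\frac{n\alpha}{m^d}\big)$ is below a small absolute constant, then every learner has regret at least $c\alpha$, with probability at least $1/4$, under one of the distributions.

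**Proof.** The covariates are $x=(w,v)\in\{0,\dots,J\}\times\{\pm1\}$. The distributions are indexed by the orientations and by $\sigma\in\{\pm1\}^J$. For $z$ in block $j$, let

$$\begin{aligned}p(w=j,v\mid y,z)&=\alpha\varphi(z)\,\mathbf 1[v=e(z)],\\ p(w=0,v\mid y,z)&=\tfrac12\big(1+\tfrac12yv\big)-\alpha\varphi(z)\,\mathbf 1[v=\sigma_je(z)].\end{aligned}$$

Other values of $w$ have probability zero. Outside the blocks, drop the terms containing $\varphi$.

Put $\sigma_0=1$ and $r_\sigma(x)=\sigma_wv$. The two perturbations cancel in the law of $r_\sigma$, giving $\Pr(r_\sigma=y\mid y,z)=3/4$. Thus $r_\sigma$ is jointly independent, and its predictor is

$$h_\sigma(y\mid x)=\tfrac12\big(1+\tfrac12y\,r_\sigma(x)\big).$$

These $2^J$ predictors are the candidates.

*Smoothness.* Let $\pi=\alpha Km^{-d}\int\varphi_0$, so that $\pi\ge c\alpha/J$. In training, each outcome $(y,j,v)$ with $j\ge1$ has probability $\pi/2$, and each outcome $(y,0,v)$ has probability at least $1/16$.

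Up to a term constant in $z$, we have $\mathbb E[f\mid y,z]=\alpha g\varphi$, where $g=0$ outside the blocks and

$$g=f\big((j,e),y\big)-f\big((0,\sigma_je),y\big)\quad\text{on block }j.$$

Each block has volume at most $1/J$, so $\|g\|_{L^2}^2\le C\|f\|_2^2/\alpha$. Now apply (7). Subtracting the mean adds at most a constant times the $L^2$ norm, which proves property 1.

*A test distribution that exposes errors.* Let $p_D(z\mid y)=1+\frac12\sigma_jy\,e(z)$ on block $j$, and $1$ elsewhere. This defines a member of $\mathcal F_\Lambda$. Integrating over $z$,

$$p_D(j,v\mid y)=\pi\big(1+\tfrac12\sigma_jyv\big),\qquad p_D(0,v\mid y)=\big(\tfrac12-J\pi\big)\big(1+\tfrac12yv\big).$$

Hence $p_D(y\mid x)=h_\sigma(y\mid x)$, and every predictor satisfies

$$\operatorname{Reg}(q)\ge\mathbb E_{p_D}\operatorname{KL}\big[h_\sigma(\cdot\mid x)\,\|\,q(\cdot\mid x)\big].$$

Let $\hat\sigma_j=1$ if $\hat q(1\mid(j,1))\ge1/2$, and $\hat\sigma_j=-1$ otherwise. The point $x=(j,1)$ has probability $\pi$ under $p_D$. Pinsker's inequality gives

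$$\operatorname{Reg}(\hat q)\ge\frac\pi8\,\#\{j:\hat\sigma_j\ne\sigma_j\}.\tag{8}$$

*The signs are hard to learn.* Draw $\sigma$ and the orientations independently and uniformly. Fix all coordinates of $\sigma$ except $\sigma_j$, and compare the two laws of the sample, averaged over orientations.

The law of $(y,z,w)$ depends on neither $\sigma$ nor the orientations, so condition on these variables for the whole sample. The values of $v$ in different pairs of cubes are then independent. Only pairs in block $j$ are affected by $\sigma_j$, and there are two cases.

- If a pair has no observation with $w=j$, its data depend on $\sigma_j$ only through $\sigma_je$. The orientation is uniform, so the two laws agree.
- Otherwise, condition on the orientation, which can only increase the KL divergence. Each observation with $w=0$ contributes at most $C\alpha^2$, because its conditional probabilities are at least $1/8$ and change by at most $2\alpha$. Observations with $w=j$ contribute nothing.

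An observation lies in block $j$ with probability at most $1/J$. Given this, some other observation lies in the same pair and has $w=j$ with probability at most $\min(1,2n\alpha m^{-d})$. The total KL divergence is therefore at most

$$C\,\frac{n\alpha^2}{J}\min\Big(1,\frac{n\alpha}{m^d}\Big).$$

When this is at most $0.08$, the total variation distance is at most $0.2$, and $\Pr(\hat\sigma_j\ne\sigma_j)\ge0.4$. The fraction of wrong signs then has mean at least $0.4$, so it is at least $0.2$ with probability at least $1/4$. The same holds for some fixed $\sigma$ and orientations. Property 2 follows from (8). ∎

**Proof of theorem 3, part 2.** Let $\varepsilon$ be the larger of $\sqrt{J/n}$ and $(J/n^2)^{2s/(6s+d)}$. The condition $J\le n^{d/(4s+d)}$ implies $\varepsilon\le J^{-2s/d}\le1$. Take

$$m=\lceil2\varepsilon^{-1/(2s)}\rceil,\qquad\alpha=c_0\varepsilon .$$

Then $m^d\ge2J$ and $\sqrt\alpha\,m^s\le3^s\sqrt{c_0}$. The problems of lemma 3 are thus $(s,B)$-smooth for small $c_0$.

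If $\varepsilon=\sqrt{J/n}$, then $n\alpha^2/J=c_0^2$. Otherwise $\varepsilon^{3+d/(2s)}=J/n^2$, and $n^2\alpha^3/(Jm^d)\le c_0^3$. In both cases lemma 3 applies for small $c_0$. ∎

**Proof of theorem 1, part 2.** Use lemma 3 with $d=J=1$, $\alpha=c_0\eta^2$ and $m$ large enough for property 2. Property 1 with $s=0$ gives $\|\mu_f\|_1\le\eta\|f\|_2$ for small $c_0$, so the zero critic is $\eta$-accurate. ∎

### A.6 The lower bound on invariance

**Proof of theorem 4.** Use the bumps of appendix A.5 with $J=1$ and $m=\lceil2n^{2/(4s+d)}\rceil$. Put $\alpha=c_0m^{-s}\le1/4$ and $g=\alpha e\varphi$. For $\sigma=\pm1$ and $x=(w,v)\in\{0,1\}\times\{\pm1\}$, let

$$p(1,v\mid y,z)=\tfrac14\big(1+vg(z)\big),\qquad p(0,v\mid y,z)=\tfrac14\big(1+\tfrac12yv-\sigma vg(z)\big).$$

Every outcome $(y,w,v)$ has probability bounded below by a constant. So (7) gives (3) for all $f$ when $c_0$ is small.

Let $r_\sigma=v$ when $w=0$, and $r_\sigma=\sigma v$ when $w=1$. Then $\mathbb E[r_\sigma\mid y,z]=y/4$, so $r_\sigma$ is jointly independent. The two candidates are $h_\sigma=\frac12(1+\frac14y\,r_\sigma)$. They have the same training loss, which is at most $\log2-1/32$ by Pinsker's inequality.

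*The sign is hard to learn.* Let $P_0$ be the distribution with $g=0$. Relative to $P_0$, one example has likelihood ratio $1+\sum_{i\le K}o_i\gamma_i$, where $o_i=\pm1$ is the orientation of pair $i$. The $\gamma_i$ have disjoint supports and mean zero, and $\mathbb E_0\gamma_i^2\le8\alpha^2m^{-d}$. For either $\sigma$, the mixture over uniform orientations has $\chi^2$ divergence from $P_0^n$ satisfying

$$1+\chi^2=\mathbb E_{o,o'}\Big(1+\sum_io_io_i'\,\mathbb E_0\gamma_i^2\Big)^n\le\prod_i\cosh\big(n\mathbb E_0\gamma_i^2\big)\le e^{16n^2\alpha^4m^{-d}}\le e^{16c_0^4}.$$

For small $c_0$, the two mixtures are within total variation $1/2$ of each other. Any guess of $\sigma$ is then wrong with probability at least $1/4$ for some $\sigma$ and some orientations.

*A wrong sign is costly.* A predictor that assigns zero probability to some outcome has infinite regret. Otherwise write $q(y\mid x)=e^{y\tau(x)}/(2\cosh\tau(x))$, and put $\tau_w=\frac12[\tau(w,1)-\tau(w,-1)]$. The training loss satisfies

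$$\mathbb E\ell_q\ge\log2-\mathbb E[y\tau(x)]=\log2-\tau_0/4 .$$

Thus $\operatorname{Reg}(q)<1/64$ forces $\tau_0>1/16$.

Let $p_{D_\pm}(z\mid y)=1\pm\frac12y\,e(z)$, and put $\bar\alpha=\alpha\int\varphi\ge c\alpha$. Relative to training, $p_{D_\pm}(y,w,v)$ changes by $\pm\bar\alpha yv/16$ when $w=1$ and by $\mp\sigma\bar\alpha yv/16$ when $w=0$. Summing against the loss,

$$R_{D_\pm}(q)=\mathbb E\ell_q\mp\frac{\bar\alpha}{4}(\tau_1-\sigma\tau_0).\tag{9}$$

Guess $\sigma$ by the sign of the learner's $\tau_1$, breaking ties arbitrarily. If the guess is wrong and the regret is below $1/64$, then $|\tau_1-\sigma\tau_0|\ge\tau_0>1/16$. Equation (9) gives $\operatorname{Spread}(\hat q)\ge\bar\alpha/32$, proving part 1.

If the learner returns a candidate, a wrong guess means that it returned $h_{-\sigma}$. This predictor has the same training loss as $h_\sigma$, and it has $|\tau_1-\sigma\tau_0|=2\operatorname{artanh}(1/4)\ge1/2$. By (9), its regret is at least $\bar\alpha/8$, proving part 2.

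*The converse.* Run the screening test of appendix A.4 with the present $m$, and return the retained candidate $\hat h$ with the least empirical loss. Apply (6) to $\hat h$ and a stable candidate, using $\|f\|_2\le b$. For fixed $t$, this gives $\|\mu_{\hat h}\|_2=O(n^{-2s/(4s+d)})$. Equation (1) and Hoeffding's inequality bound the spread and the regret at the same rate. ∎
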